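\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\d{\mathrm d}
\def\E{\mathrm E}
\def\P{\Pr}
\def\1{{\bf 1}}
\newcommand{\noi}{\noindent}

\begin{document}

\title{A short proof of the functional limit theorem for\\
sample autocorrelations in random-coefficient AR(1) panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a panel of $N$ random-coefficient AR(1) series of length $n$, the distribution function $G$ of the
coefficient can be estimated by the empirical distribution function of the lag~1 sample autocorrelations.
Leipus, Philippe, Pilipauskait\.e and Surgailis bounded the bias of this estimator and proved a functional
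central limit theorem for it. We give a short proof of their theorem, which reduces it to Donsker's theorem by
elementary estimates and uses only two moments of the innovations. The proof also improves the result. If $G$
is H\"older continuous with exponent $\varrho$, then the bias is $O(n^{-\varrho/2})$ and the limit theorem
holds for $N=o(n^{\varrho})$. Both rates are sharp for this estimator.
\end{abstract}

\section{Introduction}

A common model for a heterogeneous population observed over time gives each unit its own first-order
autoregression,
\[
X_i(t)\ =\ a_iX_i(t-1)+\zeta_i(t),\qquad i=1,\ldots,N,
\]
with coefficients $a_i\in(-1,1)$ drawn independently from a distribution function (d.f.) $G$. The innovations
$\zeta_i(t)$ may contain a shock shared by all units. As Granger \cite{Gr} observed, the aggregate of such
series can have long memory when $G$ puts enough mass near~$1$. This is one reason to estimate $G$ from the
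panel $\{X_i(t),\,1\le t\le n,\,1\le i\le N\}$.

Robinson \cite{Ro} estimated the moments of $G$, and Beran et al.\ \cite{BSG} fitted a Beta-type law to the
lag~1 sample autocorrelations $\widehat a_{i,n}$. Leipus et al.\ \cite{LPPS} studied the nonparametric estimator
\begin{equation}\label{hatG}
\widehat G_{N,n}(x)\ :=\ \frac1N\sum_{i=1}^N\1(\widehat a_{i,n}\le x).
\end{equation}
They assumed that $G$ is $\varrho$-H\"older, that $\E(1-|a_i|)^{-1}<\infty$, and that the shocks have $2p$
moments for some $p>1$. Their main result \cite[Theorem 3.1]{LPPS} says that the bias of \eqref{hatG} is
$O(n^{-\kappa})$ uniformly in $x$, and that $N^{1/2}(\widehat G_{N,n}-G)$ converges weakly to a $G$-Brownian
bridge if $N=o(n^{2\kappa})$, where
\begin{equation}\label{kappa}
\kappa\ :=\ \frac{\varrho}{\varrho+p}\Big(\frac p2\wedge(p-1)\Big)\ <\ \frac\varrho2 .
\end{equation}

Most of the work in \cite{LPPS} goes into a deviation inequality for $\widehat a_{i,n}-a_i$. The error is split
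into three ratios, and their numerators and common denominator are estimated as quadratic forms in the
innovations. This requires the von Bahr--Esseen inequality for $p\le2$ and the Burkholder--Rosenthal inequality
for $p>2$. One then optimizes a threshold and bounds the modulus of continuity of the empirical process. We know
of no other proof; the later paper \cite{LPPS2} quotes the same deviation inequality. Related limit theorems,
which allow shorter panels, are due to Okui and Yanagi \cite{OY} and Jochmans and Weidner \cite{JW}. They need
independent units and at least three derivatives of $G$, and so do not contain the theorem of \cite{LPPS}.

This note proves the theorem by a simpler route. An algebraic identity removes the denominator of
$\widehat a_{i,n}$ from the problem, so that it never has to be estimated. By orthogonality alone, what remains
is bounded by a random variable of order $n^{-1/2}$ that \emph{does not involve $a_i$}. Given the innovations,
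we are then left with counting how many of $N$ independent random intervals can share a point. The argument has
no martingale inequality, no threshold to optimize and no modulus of continuity. The exponent $p$ does not enter
it, and $\kappa$ is replaced by $\varrho/2$.

From \cite{LPPS} we keep the normalization of the innovations, the expansion \eqref{R} of the numerator, and the
idea of comparing \eqref{hatG} with the empirical d.f.\ of the $a_i$. The identity \eqref{id} is a version for
centered data of the familiar device of squaring the AR(1) recursion, used near the unit root in, e.g.,
\cite{GP,PM}. Our two auxiliary lemmas also rest on standard ideas: a supremum is bounded by the integral of a
derivative, and a maximum by a sum of exponentials (for the latter see \cite[Section 2.5]{BLM}).

Section 2 states the error bound for a single series, and Section 3 derives the theorem from it. The Appendix
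proves the error bound and the two lemmas. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable (r.v.)
and $C$ for constants that do not depend on $N$ or $n$. The symbol $\Rightarrow$ means weak convergence in
$D[-1,1]$ under the uniform metric, in the sense of \cite[Chapter 18]{vdV}.

\section{Estimation of a single autoregressive coefficient}

Let
\begin{equation}\label{model}
X(t)\ =\ aX(t-1)+\zeta(t),\qquad \zeta(t)\ =\ b\eta(t)+c\xi(t),\qquad t\in\Z,
\end{equation}
where $\eta$ is the common shock and $\xi$ the individual one.

\smallskip
\noi{\bf Assumption A$_1$}\ \ Each of $\{\eta(t)\}$ and $\{\xi(t)\}$ is an i.i.d.\ sequence with mean $0$ and
variance $1$.

\smallskip
\noi{\bf Assumption A$_2$}\ \ The r.v.s $a,b,c$ satisfy $|a|<1$ and $b^2+c^2>0$ a.s.

\smallskip
\noi{\bf Assumption A$_3$}\ \ The four random elements $a$, $(b,c)$, $\{\eta(t)\}$, $\{\xi(t)\}$ are independent.

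\smallskip
\noi{\bf Assumption A$_4$}\ \ For some $L_G>0$ and $\varrho\in(0,1]$, the d.f.\ $G$ of $a$ satisfies
$|G(x)-G(y)|\le L_G|x-y|^\varrho$ on $[-1,1]$, and hence on $\R$.

\begin{rem}\label{rem:ass}{\rm
The hypotheses of \cite{LPPS} are A$_1$--A$_4$ together with the finiteness of $\E|\eta(0)|^{2p}$,
$\E|\xi(0)|^{2p}$, $\E(b^2+c^2)$ and $\E(1-|a|)^{-1}$. We do not need these four moment conditions.}
\end{rem}

The stationary solution of \eqref{model} is the a.s.\ convergent series $X(t)=\sum_{k\ge0}a^k\zeta(t-k)$. Put
$\bar X:=n^{-1}\sum_{t=1}^nX(t)$ and
\begin{equation}\label{han}
\widehat a_n\ :=\ \frac{\sum_{t=1}^{n-1}(X(t)-\bar X)(X(t+1)-\bar X)}{\sum_{t=1}^n(X(t)-\bar X)^2},
\end{equation}
with an arbitrary value if the denominator vanishes. The next result says that $a$ lies within a distance of
order $n^{-1/2}$ of one of the points $\widehat a_n$, $1$, $-1$, and that the bound on this distance can be
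chosen independent of $a$.

\begin{prop}\label{prop}
Let A$_1$--A$_3$ hold and $n\ge3$. There is a r.v.\ $\gamma_n\ge0$, which is a function of $(b,c)$,
$\{\eta(t)\}$ and $\{\xi(t)\}$ only, such that
\[
|\widehat a_n-a|\wedge(1-|a|)\ \le\ \gamma_n\quad\text{a.s.}\qquad\text{and}\qquad \E\gamma_n\ \le\ Cn^{-1/2}.
\]
The constant $C$ depends only on the laws of $\eta(0)$ and $\xi(0)$.
\end{prop}

\noi The proof is in the Appendix.

\section{Limit theorem for the empirical distribution function}

The panel consists of the stationary solutions of
\begin{equation}\label{panel}
X_i(t)\ =\ a_iX_i(t-1)+b_i\eta(t)+c_i\xi_i(t),\qquad t\in\Z,\quad i=1,2,\ldots
\end{equation}

\noi{\bf Assumption B}\ \ The random elements $\{\eta(t)\}$ and $a_i$, $(b_i,c_i)$, $\{\xi_i(t)\}$, $i\ge1$, are
independent. For each $i$, the last three are distributed as $a$, $(b,c)$, $\{\xi(t)\}$, and A$_1$--A$_4$ hold.

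\smallskip
Let $\widehat a_{i,n}$ be the statistic \eqref{han} computed from $X_i$. Define $\widehat G_{N,n}$ by
\eqref{hatG}, and let $\widehat G_N(x):=N^{-1}\sum_{i=1}^N\1(a_i\le x)$. Since the $a_i$ are i.i.d.\ with a
continuous d.f., Donsker's theorem \cite[Theorem 19.3]{vdV} states that
\begin{equation}\label{donsker}
N^{1/2}(\widehat G_N-G)\ \Rightarrow\ W,\qquad N\to\infty,
\end{equation}
where $W$ is the continuous centered Gaussian process with covariance $G(x\wedge y)-G(x)G(y)$.

\begin{theorem}\label{thm}
Under Assumption B, for all $N\ge1$ and $n\ge3$,
\begin{equation}\label{bias}
\sup_{x\in[-1,1]}|\E\widehat G_{N,n}(x)-G(x)|\ \le\ Cn^{-\varrho/2}.
\end{equation}
If $N,n\to\infty$ with $N=o(n^\varrho)$, then
\begin{equation}\label{fclt}
N^{1/2}(\widehat G_{N,n}-G)\ \Rightarrow\ W.
\end{equation}
\end{theorem}

\noi By \eqref{kappa} and Remark \ref{rem:ass}, this contains \cite[Theorem 3.1]{LPPS} for every $p>1$ and
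$\varrho\in(0,1]$.

\medskip
\noi{\sc Proof.} Let $\gamma_{i,n}$ be the r.v.\ of Proposition \ref{prop} for the $i$th series. Let $K(x)$ be
the number of intervals $[a_i-\gamma_{i,n},\,a_i+\gamma_{i,n}]$, $i\le N$, that contain $x$. If
$\1(\widehat a_{i,n}\le x)\ne\1(a_i\le x)$, then $x$ lies between $a_i$ and $\widehat a_{i,n}$, so by the
proposition the $i$th interval contains $x$, $1$ or $-1$. Hence, a.s.\ for all $x$,
\begin{equation}\label{count}
N|\widehat G_{N,n}(x)-\widehat G_N(x)|\ \le\ K(x)+K(1)+K(-1)\ \le\ 3\max_yK(y).
\end{equation}
Condition on all the shocks and all the $(b_i,c_i)$. This fixes the radii $\gamma_{i,n}$ and leaves the centers
$a_i$ i.i.d.\ with d.f.\ $G$. Lemma \ref{lem:cover} of the Appendix therefore gives
$\E\max_yK(y)\le4L_GN\,\E\gamma_n^\varrho+2\ln(2N)$. As
$\E\gamma_n^\varrho\le(\E\gamma_n)^\varrho\le Cn^{-\varrho/2}$, we obtain
\begin{equation}\label{main}
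\E\sup_x|\widehat G_{N,n}(x)-\widehat G_N(x)|\ \le\ Cn^{-\varrho/2}+\frac{6\ln(2N)}N .
\end{equation}
The left side of \eqref{bias} does not depend on $N$ and is at most the left side of \eqref{main}. Letting
$N\to\infty$ with $n$ fixed proves \eqref{bias}. If $N\to\infty$ and $N=o(n^\varrho)$, the right side of
\eqref{main} is $o(N^{-1/2})$, so \eqref{fclt} follows from \eqref{donsker} and Slutsky's lemma. \hfill$\Box$

\medskip
We add two complements, which are justified at the end of the Appendix.

\begin{rem}\label{rem:sharp}{\rm
The rates in Theorem \ref{thm} are the limits as $p\to\infty$ of those in \cite{LPPS}, and they cannot be
improved. For each $\varrho\in(0,1]$ there is a panel with bounded innovations for which the bias has exact
order $n^{-\varrho/2}$ and \eqref{fclt} holds only if $N=o(n^\varrho)$.}
\end{rem}

\begin{rem}\label{rem:ind}{\rm
In Assumption B we read the independence hypothesis of \cite{LPPS} in the usual way, as joint independence. One
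could instead ask only that the $a_i$ be i.i.d.\ and that A$_3$ hold for each unit separately. If the shocks
have $2p$ moments, as in \cite{LPPS}, a small change in the proof then gives \eqref{main} with
$\varrho p/(2\varrho+2p)\ge\kappa$ in place of $\varrho/2$. So the theorem of \cite{LPPS} follows under this
reading too.}
\end{rem}

\begin{thebibliography}{99}\small

\bibitem{BSG} J.~Beran, M.~Sch\"utzner and S.~Ghosh. From short to long memory: aggregation and estimation.
{\it Comput. Statist. Data Anal.} 54 (2010), 2432--2442.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. {\it Concentration Inequalities}. Oxford University
Press, 2013.

\bibitem{Bu} D.~L.~Burkholder. Distribution function inequalities for martingales. {\it Ann. Probab.} 1 (1973),
19--42.

\bibitem{GP} L.~Giraitis and P.~C.~B.~Phillips. Uniform limit theory for stationary autoregression.
{\it J. Time Series Anal.} 27 (2006), 51--60.

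\bibitem{Gr} C.~W.~J.~Granger. Long memory relationships and the aggregation of dynamic models.
{\it J. Econometrics} 14 (1980), 227--238.

\bibitem{JW} K.~Jochmans and M.~Weidner. Inference on a distribution from noisy draws. arXiv:1803.04991.

\bibitem{LPPS} R.~Leipus, A.~Philippe, V.~Pilipauskait\.e and D.~Surgailis. Nonparametric estimation of the
distribution of the autoregressive coefficient from panel random-coefficient AR(1) data.
{\it J. Multivariate Anal.} 153 (2017), 121--135. arXiv:1509.07747 (we follow the arXiv numbering).

\bibitem{LPPS2} R.~Leipus, A.~Philippe, V.~Pilipauskait\.e and D.~Surgailis. Estimating long memory in panel
random-coefficient AR(1) data. {\it J. Time Series Anal.} 41 (2020), 520--535.

\bibitem{OY} R.~Okui and T.~Yanagi. Panel data analysis with heterogeneous dynamics. {\it J. Econometrics} 212
(2019), 451--475.

\bibitem{PM} P.~C.~B.~Phillips and T.~Magdalinos. Limit theory for moderate deviations from a unit root.
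{\it J. Econometrics} 136 (2007), 115--130.

\bibitem{Ro} P.~M.~Robinson. Statistical inference for a random coefficient autoregressive model.
{\it Scand. J. Statist.} 5 (1978), 163--168.

\bibitem{vdV} A.~W.~van der Vaart. {\it Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\section{Appendix: auxiliary lemmas and remaining proofs}

The first lemma is what makes $\gamma_n$ independent of $a$.

\begin{lemma}\label{lem:max}
Let $u_0,u_1,\ldots$ be orthogonal r.v.s with $\|u_k\|_2=s$ for all $k$. Then a.s.\ the series
$F(x):=\sum_{k\ge0}u_kx^k$ converges on $(-1,1)$, and
\[
\Big\|\sup_{|x|<1}(1-x^2)|F(x)|\Big\|_2\ \le\ 14s .
\]
\end{lemma}

\noi{\sc Proof.} Convergence holds because $\E\sum_k|u_k|r^k<\infty$ for $0<r<1$. By orthogonality,
\[
\|F(x)\|_2^2=\frac{s^2}{1-x^2},\qquad \|F'(x)\|_2^2=s^2\sum_{k\ge1}k^2x^{2k-2}=\frac{s^2(1+x^2)}{(1-x^2)^3}.
\]
So $f(x):=(1-x^2)F(x)$ satisfies $\|f'(x)\|_2\le4s(1-x^2)^{-1/2}$. Since
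$\sup|f|\le|u_0|+\int_{-1}^1|f'(x)|\,\d x$, Minkowski's inequality gives $\|\sup|f|\|_2\le s+4\pi s\le14s$.
\hfill$\Box$

\bigskip
\noi{\sc Proof of Proposition \ref{prop}.} Dividing $\zeta$ by $(b^2+c^2)^{1/2}$ does not change $\widehat a_n$,
so assume $b^2+c^2=1$. Given $(b,c)$, the $\zeta(t)$ are then i.i.d.\ with mean $0$ and variance $1$. Write
\[
v:=1-a^2,\qquad \Delta:=|\widehat a_n-a|\wedge(1-|a|),
\]
and note that $\Delta\le v\le1$.

\smallskip
\noi{\it Step 1: removing the denominator.} Let $Y(t):=X(t)-\bar X$ for $1\le t\le n$ and $Y(t):=0$ otherwise,
and let $e(t):=Y(t+1)-aY(t)$. With sums over $t\in\Z$, put
\[
S:=\sum Y(t)^2,\qquad R:=\sum Y(t)e(t),\qquad D:=\sum e(t)^2 .
\]
Since $\sum Y(t)Y(t+1)=\widehat a_nS$, we have
\begin{equation}\label{id}
R\ =\ (\widehat a_n-a)S,\qquad D\ =\ (1+a^2-2a\widehat a_n)S\ =\ vS-2aR .
\end{equation}
Therefore
\begin{equation}\label{key}
D\Delta\ \le\ vS\,|\widehat a_n-a|+2|R|\,v\ =\ 3v|R| .
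\end{equation}
It remains to bound $D$ from below and $v|R|$ from above by quantities that do not involve $a$.

\smallskip
\noi{\it Step 2: the bound for $D$.} For $1\le t\le n-1$ we have $e(t)=\zeta(t+1)-(1-a)\bar X$. Pair consecutive
terms and use $x^2+y^2\ge(x-y)^2/2$. With $m:=\lfloor(n-1)/2\rfloor\ge n/4$, this gives
\[
D\ \ge\ Q\ :=\ \frac12\sum_{j=1}^m\big(\zeta(2j+1)-\zeta(2j)\big)^2 .
\]
The function $(b,c)\mapsto\E[\exp\{-(\zeta(1)-\zeta(0))^2/2\}\,|\,b,c]$ is continuous and less than $1$ on the
unit circle. It is therefore at most ${\rm e}^{-8\epsilon}$ for some $\epsilon>0$ depending only on the laws of
$\eta(0)$ and $\xi(0)$. The terms of $Q$ are i.i.d.\ given $(b,c)$, so
\begin{equation}\label{Q}
\P(Q<\epsilon n)\ \le\ {\rm e}^{\epsilon n}\,\E{\rm e}^{-Q}\ \le\ {\rm e}^{\epsilon n-8\epsilon m}
\ \le\ {\rm e}^{-\epsilon n}.
\end{equation}

\noi{\it Step 3: the bound for $R$.} The above formula for $e(t)$, together with $e(n)=-aY(n)$ and
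$\sum_{t=1}^{n-1}Y(t)=-Y(n)$, yields
\begin{equation}\label{R}
R\ =\ M-\bar XT+(X(n)-\bar X)(\bar X-aX(n)),
\end{equation}
where $T:=\sum_{t=2}^n\zeta(t)$ and
\[
M\ :=\ \sum_{t=1}^{n-1}X(t)\zeta(t+1)\ =\ \sum_{k\ge0}a^ku_k,\qquad
u_k\ :=\ \sum_{t=1}^{n-1}\zeta(t-k)\zeta(t+1).
\]
The products $\zeta(s)\zeta(t)$, $s<t$, are orthonormal, so the $u_k$ are orthogonal with $\|u_k\|_2^2=n-1$.
Apply Lemma \ref{lem:max} to $(u_k)_{k\ge0}$ and to each sequence $(\zeta(t-k))_{k\ge0}$. The resulting suprema
$M^*$ and $X^*(t)$ are functions of $\zeta$ alone, and
\[
v|M|\le M^*,\qquad \|M^*\|_2\le14n^{1/2},\qquad v|X(t)|\le X^*(t),\qquad \|X^*(t)\|_2\le14 .
\]
Thus $V:=X^*(n)+n^{-1}\sum_{t=1}^nX^*(t)$ satisfies $v(|X(n)|+|\bar X|)\le V$ and $\|V\|_2\le28$. If
$v\ge n^{-1/2}$, then \eqref{R} gives
\begin{equation}\label{B}
v|R|\ \le\ B\ :=\ M^*+V|T|+n^{1/2}V^2 .
\end{equation}
Since $\|T\|_2\le n^{1/2}$, we have $\E B\le Cn^{1/2}$.

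\smallskip
Now set
\[
\gamma_n\ :=\ n^{-1/2}+\1(Q<\epsilon n)+\frac{3B}{\epsilon n}.
\]
This is a function of $\zeta$ alone, and $\E\gamma_n\le Cn^{-1/2}$ by \eqref{Q}. If $v<n^{-1/2}$ or
$Q<\epsilon n$, then $\Delta\le v\le\gamma_n$. Otherwise $\Delta\le3B/(\epsilon n)\le\gamma_n$ by \eqref{key} and
\eqref{B}. \hfill$\Box$

\begin{lemma}\label{lem:cover}
Let $a_1,\ldots,a_N$ be i.i.d.\ with a d.f.\ satisfying A$_4$, let $r_1,\ldots,r_N\ge0$ be nonrandom, and put
$K(x):=\sum_{i=1}^N\1(|a_i-x|\le r_i)$. Then
\[
\E\max_{x\in\R}K(x)\ \le\ 4L_G\sum_{i=1}^Nr_i^\varrho+2\ln(2N).
\]
\end{lemma}

\noi{\sc Proof.} Closed intervals with a common point all contain the largest of their left endpoints. So the
maximum of $K$ is attained at one of the points $x_j:=a_j-r_j$. Given $a_j$, the indicators with $i\ne j$ in
$K(x_j)$ are independent, with means at most $2L_Gr_i^\varrho$. By Jensen's inequality,
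\[
2^{\E\max K}\ \le\ \sum_{j=1}^N\E\,2^{K(x_j)}\ \le\ 2N\prod_{i=1}^N(1+2L_Gr_i^\varrho)
\ \le\ 2N\exp\Big\{2L_G\sum_{i=1}^Nr_i^\varrho\Big\}.
\]
Take logarithms and use $\ln2>1/2$. \hfill$\Box$

\bigskip
The proof of Theorem \ref{thm} is now complete. What follows concerns only the two remarks after it.

\medskip
\noi{\sc Proof of Remark \ref{rem:sharp}.} Take $b=0$, $c=1$, symmetric $\xi(t)=\pm1$, and $G(x)=(2x)^\varrho$
on $[0,1/2]$. Fix $y>0$, condition on $a=yn^{-1/2}$, and let $n\to\infty$. Since $|X(t)-\zeta(t)|\le2a$, we have
$\bar X\to0$ and $S/n\to1$ in probability. Also $\|M-u_0\|_2^2\le na^2/v=O(1)$, so \eqref{R} gives
$R=u_0+o_{\rm p}(n^{1/2})$. Here $u_0$ is a sum of $n-1$ independent random signs. Hence
$n^{1/2}(\widehat a_n-a)=n^{1/2}R/S$ has the standard normal limit d.f.\ $\Phi$. By Fatou's lemma,
$q_n:=\P(\widehat a_n\le0)$ satisfies
\[
\liminf_{n\to\infty}n^{\varrho/2}q_n\ \ge\ \int_0^\infty\Phi(-y)\,\d(2y)^\varrho\ >\ 0 .
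\]
As $G(0)=0$, $q_n$ is the bias at $0$. The units are independent, so $N^{1/2}\widehat G_{N,n}(0)$ has mean
$N^{1/2}q_n$ and variance at most $q_n\to0$. It can therefore converge to $W(0)=0$ only if $N=o(n^\varrho)$.
\hfill$\Box$

\medskip
\noi{\sc Proof of Remark \ref{rem:ind}.} Keep Steps 1 and 2, and condition on $(a,b,c)$. By the inequalities of
Burkholder \cite{Bu} and Minkowski, martingale differences $d_j$ satisfy
$\|\sum d_j\|_{2p}^2\le C_p\sum\|d_j\|_{2p}^2$. This gives $\|X(t)\|_{2p}\le Cv^{-1/2}$,
$\|T\|_{2p}\le Cn^{1/2}$ and $\|M\|_{2p}\le C(n/v)^{1/2}$, with $C$ free of $(a,b,c)$. So
$\|vR\|_p\le Cn^{1/2}$ by \eqref{R}. For $r:=n^{-p/(2\varrho+2p)}$, it follows from \eqref{key} and \eqref{Q} that
\[
\P(\Delta>r)\ \le\ C(n^{1/2}r)^{-p}+{\rm e}^{-\epsilon n}\ \le\ Cr^\varrho .
\]
Inequality \eqref{count} holds with all radii equal to $r$ if we add to its right side the number of units with
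$\Delta>r$, whose mean is at most $CNr^\varrho$. Lemma \ref{lem:cover} now applies without conditioning and
yields \eqref{main} with $r^\varrho$ in place of $n^{-\varrho/2}$. \hfill$\Box$

\end{document}
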